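# Time series experiments and observational twins: a complete class theorem and the limits of shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Bojinov and Shephard estimate path-dependent causal effects by Horvitz–Thompson estimators, possibly adjusted using past data. We show that, when carryover is unrestricted, no method can certify a first-order improvement on such estimators. Fix a sequentially randomized design and an effect with a fixed window and bounded Horvitz–Thompson terms. Suppose that some estimator, however biased or irregular, has an estimate of its mean squared error that is conservative for all potential outcomes. Then the same estimate, plus $O(T^{-3/2})$, is conservative for a single past-adjusted Horvitz–Thompson estimator. The order of the remainder is sharp, and without carryover the statement fails at first order. The proof constructs potential outcomes that reproduce the law of the data exactly while hiding the estimation error. For the contemporaneous effect with outcomes in $[-1,1]$, we also show that the minimax risk over all sequential designs and estimators is $4/T-\Theta(T^{-3/2})$, and that there is no first-order Stein effect at a white noise null, for any number of units.

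## 1 Introduction

In a time series experiment one unit is randomized $T$ times, and each outcome may depend on all earlier treatments. Bojinov and Shephard (2019) define causal effects for this setting by branching off the observed treatment path. They estimate them by inverse probability weighting, gain precision by subtracting a "proxy outcome" computed from the past, and aim to report a variance estimate that is conservative in expectation.

This appears to leave much room for improvement. An analyst could fit a model to the whole sample, smooth using future outcomes, accept some bias, or shrink several units towards each other. Without carryover, even halving the estimate can cut the conservative error estimate by a factor of four.

In this paper we show that unrestricted carryover removes this room. For a single unit, a fixed window and bounded weighted outcomes, any accuracy that can be certified for any estimator can be certified, up to $O(T^{-3/2})$, for one that adjusts using only the past. Risks are typically of order $1/T$, so the remainder is of lower order. We assume neither unbiasedness, regularity, stationarity nor mixing.

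The reason is that the estimand moves with the treatment path. Small changes to the potential outcomes can leave the law of the data exactly as it was, yet make the estimation error almost unpredictable from the data.

Section 2 sets out the framework. Section 3 constructs these "observational twins." Section 4 gives the complete class theorem and shows that its remainder has the right order. Section 5 discusses other work, Section 6 treats multiple units, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Potential outcome paths, causal effects and estimators

### 2.1 Arrays and designs

Fix a set $\mathcal Y\subset\mathbb R$ of possible outcomes. An *array* is a collection
$$Y=\{Y_t(w_{1:t}):w_{1:t}\in\{0,1\}^t,\ t\le T\}$$
with entries in $\mathcal Y$. We observe $Y_t^{\rm obs}=Y_t(W_{1:t})$ and write $H_t=(W_{1:t},Y^{\rm obs}_{1:t})$ for the history. An *estimator* is any real function of $H_T$.

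**Assumption 1 (Design).** $\Pr(W_t=1\mid W_{1:t-1},Y)=\pi_t\in(0,1)$, where $\pi_t$ is a known function of $H_{t-1}$.

We write $E_Y$ for expectation over the randomization with the array held fixed. It is a finite sum.

An array has *memory* $\ell$ if $Y_t$ depends only on the last $\ell$ treatments, including $w_t$. Thus $\ell=1$ means no carryover, and $\ell=T$ is no restriction.

### 2.2 Causal effects

Given non-random weights $a_t$, a causal effect with *window* $L$ is
$$\tau_t=\sum_{u\in\{0,1\}^{\min(L,t)}}a_t(u)\,Y_t(W_{1:t-L},u),\qquad \bar\tau=\frac1T\sum_{t=1}^T\tau_t .$$
Here and below, indices outside $1,\dots,T$ are dropped. The $q$ step, $p$ lag effects of Bojinov and Shephard have this form with $L=p+q+1$, for any choice of their weights, up to the factor $T/(T-p)$.

The Horvitz–Thompson estimator is $\hat\tau=T^{-1}\sum_t\hat\tau_t$, where
$$\hat\tau_t=\frac{a_t(W_{t-L+1:t})\,Y_t^{\rm obs}}{\prod_{k=t-L+1}^t\pi_k^{W_k}(1-\pi_k)^{1-W_k}} .$$

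**Assumption 2 (Bounded terms).** $|\hat\tau_t|\le\beta$ for every $t$, array and treatment path.

**Example 1.** The contemporaneous effect is $\tau_t=Y_t(W_{1:t-1},1)-Y_t(W_{1:t-1},0)$, with $L=1$. Take $\mathcal Y=[-1,1]$ and write $\varepsilon_t=2W_t-1$. Under the fair coin design $\pi_t=1/2$ we can take $\beta=2$, and $\hat\tau$ equals
$$\bar S=\frac2T\sum_{t=1}^T\varepsilon_tY_t^{\rm obs}.$$

### 2.3 Proxy outcomes

A *rule* $c$ is a sequence of functions $c_t(H_{t-1})$. It defines the *past-adjusted estimator*
$$\hat\tau_c=\hat\tau-\frac1T\sum_{t=1}^T(W_t-\pi_t)\,c_t(H_{t-1}).$$
For the contemporaneous effect these are exactly the proxy outcome estimators of Bojinov and Shephard, with proxy $\pi_t(1-\pi_t)c_t$. For the uniformly weighted lag $p$ effect under a fair coin, they are again their proxy estimators, apart from the last $p$ adjustment terms.

Define
$$Q_t(w;Y)=E_Y\Big(\sum_{k=t}^{t+L-1}\hat\tau_k\ \Big|\ W_{1:t-1},\,W_t=w\Big),\qquad J_t(Y)=Q_t(1;Y)-Q_t(0;Y).$$

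**Lemma 1.** Under Assumptions 1 and 2, $|J_t|\le 2L\beta$ and
$$T(\hat\tau_c-\bar\tau)=\sum_{t=1}^T(W_t-\pi_t)\{J_t(Y)-c_t\}.$$

*Proof.* The bound is immediate. Write $E_k=E_Y(\cdot\mid W_{1:k})$, with $E_k=E_Y$ for $k\le 0$. Since $\tau_t=E_{t-L}\hat\tau_t$,
$$\hat\tau_t-\tau_t=\sum_{k=t-L+1}^t(E_k-E_{k-1})\hat\tau_t.$$
Sum over $t$. The terms with a given $k$ add up to $Q_k(W_k)-\pi_kQ_k(1)-(1-\pi_k)Q_k(0)=(W_k-\pi_k)J_k$. ∎

### 2.4 Conservative error estimates

No estimator has the smallest risk at every array, since the constant $0$ is perfect under the sharp null. We therefore compare estimators by the accuracy they can certify.

**Definition 1.** An estimator $\hat V$ is *conservative* for $\delta$ on a class of arrays if $E_Y(\delta-\bar\tau)^2\le E_Y\hat V$ for every $Y$ in the class.

A constant $\hat V$ is a bound on the maximum risk.

**Example 2** (continuing Example 1). Without carryover $\bar\tau$ is non-random, so under the fair coin
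$$E_Y(\bar S/2-\bar\tau)^2=E_Y(\bar S^2/4).$$
Hence $\hat V=\bar S^2/4$ is conservative for $\delta=\bar S/2$ on arrays with memory 1.

Now let $Y_t(w_{1:t})=y_t$, where the $y_t$ are independent fair signs, and call this law $\Lambda_0$. Under $\Lambda_0$ the mean of $\hat V$ is $1/T$. By Lemma 1, with $J_t=4y_t$, every past-adjusted estimator has average risk at least $4/T$.

## 3 Observational twins

A *prior* $\Lambda$ is a finitely supported law on arrays, and $E_\Lambda$ averages $E_Y$ over it. Priors serve only as a device for proving lower bounds.

**Definition 2.** Two priors are *twins* if, for every fixed $w_{1:T}$, they give the outcome path $Y_{1:T}(w_{1:T})$ the same law.

The probability of a treatment path depends only on the outcomes along it. Twins therefore give $H_T$ the same law under every design.

### 3.1 A twin of the sharp null

Draw fair signs $y_t$ and uniform variables $\xi_t$ on $(0,1)$, all independent. For any treatment path put
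$$\zeta_t=(2w_t-1)y_t,\qquad Z_t=\zeta_1+\dots+\zeta_t,$$
and define
$$Y_t(w_{1:t})=\begin{cases}-y_t&\text{if }\ \xi_t\,(t+|Z_t|)<\zeta_tZ_t,\\ \ \ y_t&\text{otherwise.}\end{cases}\tag{1}$$
For $\ell$ dividing $T$, let $\Lambda_\ell$ be the law obtained by restarting both the clock $t$ and the sum $Z_t$ every $\ell$ periods. Its arrays have memory $\ell$.

**Theorem 1 (A twin of the null).** $\Lambda_\ell$ is a twin of $\Lambda_0$. For the contemporaneous effect, every design (allowing $\pi_t\in\{0,1\}$) and every estimator $\delta$,
$$E_{\Lambda_\ell}(\delta-\bar\tau)^2\ \ge\ \frac4T\Big\{1-4\ell^{-1/2}+\big(D-2\ell^{-1/4}\big)_+^2\Big\},\qquad D^2=\frac T4\,E_{\Lambda_0}(\delta-\bar S)^2 .$$

*Proof.* See Appendix A.1.

Take $\ell=T$. The data are exactly those of a null experiment, and on average at most $2\sqrt T$ periods have a non-zero contemporaneous effect. Yet the error $\bar S-\bar\tau$ lies within $4T^{-3/4}$, in $L^2$, of a variable that is independent of all the data. Any first-order departure from $\bar S$ then adds to the risk.

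### 3.2 The general case

For a prior $\Lambda$, let $c^\Lambda_t=E_\Lambda(J_t\mid H_{t-1})$, and set it to zero on histories of probability zero. By Lemma 1 this rule minimizes $E_\Lambda(\hat\tau_c-\bar\tau)^2$. Write
$$\rho_T=C\,L^3\beta^2\,T^{-3/2},\qquad l_T=\log(eT),$$
where $C$ is a sufficiently large absolute constant.

**Theorem 2 (Every prior has a twin that hides the error).** Under Assumptions 1 and 2, let $\Lambda$ be any prior and let $c=c^\Lambda$. Then $\Lambda$ has a twin $\Lambda^*$ with the following properties.

(i) Under $\Lambda^*$, on an extended probability space, $T(\hat\tau_c-\bar\tau)=Z+R$. Given $H_T$, the variable $Z$ is exactly normal with mean zero, and $ER^2\le T^2\rho_T\sqrt{l_T}$.

(ii) For every estimator $\delta$ and every $\lambda\in[0,1/2]$,
$$E_{\Lambda^*}(\delta-\bar\tau)^2\ \ge\ E_\Lambda(\hat\tau_c-\bar\tau)^2+\lambda E_\Lambda(\delta-\hat\tau_c)^2-\rho_T\big(1+2\lambda\sqrt{l_T}\big).$$

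*Proof.* See Appendix A.2.

The twin does not depend on $\delta$. The bound therefore applies even to an analyst who knows the law of the data exactly.

## 4 The limits to gains in precision

### 4.1 A complete class

**Theorem 3 (Complete class).** Under Assumptions 1 and 2, let $\hat V$ be conservative for $\delta$ on all arrays with entries in $\mathcal Y$. For each $\lambda\in[0,1/2]$ there is a single rule $c$ such that, for every such array,
$$E_Y(\hat\tau_c-\bar\tau)^2+\lambda E_Y(\delta-\hat\tau_c)^2\ \le\ E_Y\hat V+\rho_T\big(1+2\lambda\sqrt{l_T}\big).\tag{2}$$
In particular, taking $\lambda=0$, $\hat V+\rho_T$ is conservative for some past-adjusted estimator.

*Proof.* Let $\mathcal C$ be the set of rules with values in $[-2L\beta,2L\beta]$. It is convex, and compact in the product topology. Let $f_Y(c)$ be the left side of (2) minus the right side. It is convex and continuous in $c$, and involves only finitely many histories.

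For any prior $\Lambda$, the twin of Theorem 2 gives
$$E_\Lambda\hat V=E_{\Lambda^*}\hat V\ge E_{\Lambda^*}(\delta-\bar\tau)^2.$$
By Theorem 2(ii), $\sum_Y\Lambda(Y)f_Y(c^\Lambda)\le0$.

Now fix a finite set $\mathcal A$ of arrays. The minimax theorem for a continuous convex–concave function on a product of compact convex sets (Sion, 1958) gives
$$\min_{c\in\mathcal C}\ \max_{Y\in\mathcal A}f_Y(c)=\max_{\Lambda\text{ on }\mathcal A}\ \min_{c\in\mathcal C}\sum_Y\Lambda(Y)f_Y(c)\le0 .$$
The closed sets $\{f_Y\le0\}$ thus have the finite intersection property. By compactness they have a common point. ∎

The case $\lambda=1/2$ says more. Any estimator is a past-adjusted estimator plus a discrepancy. Up to the remainder, its error estimate must cover both the risk of the former and half the mean square of the latter.

### 4.2 The size of the remainder

Example 2 shows that Theorem 3 fails at first order if the arrays are restricted to memory 1. The next result shows how quickly that advantage disappears as the memory grows.

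**Theorem 4 (Exact order of the gain).** Consider the contemporaneous effect with $\mathcal Y=[-1,1]$, and let $\ell$ divide $T$. Let $v(T,\ell)$ be the infimum of $E_{\Lambda_0}\hat V$ over all designs (allowing $\pi_t\in\{0,1\}$), all $\delta$, and all $\hat V$ conservative for $\delta$ on arrays with memory $\ell$. Then
$$\frac4T\Big(1-\frac{4}{\sqrt\ell}\Big)\ \le\ v(T,\ell)\ \le\ \frac4T\Big(1-\frac1{33\sqrt\ell}\Big).$$
The minimax risk $\inf_{\text{design},\,\delta}\ \sup_YE_Y(\delta-\bar\tau)^2$ over unrestricted arrays satisfies the same bounds with $\ell=T$.

*Proof.* The lower bounds follow from Theorem 1, because $E_{\Lambda_0}\hat V=E_{\Lambda_\ell}\hat V$ and the maximum risk are both at least $E_{\Lambda_\ell}(\delta-\bar\tau)^2$. The upper bounds are attained under the fair coin and are proved in Appendix A.3.

Under the fair coin every past-adjusted estimator has maximum risk at least $4/T$, by Example 2. So in this case the remainder $\rho_T$ in Theorem 3 cannot be smaller than $(4/33)T^{-3/2}$.

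## 5 Connection to other work

### 5.1 Minimax theory for experiments

The closest result is due to Sudijono, Dobriban and Tchetgen Tchetgen (2026). For $T$ units without interference and outcomes in $[-1,1]$, they show that the minimax risk over designs and estimators is
$$4/T-4K_AT^{-4/3}+o(T^{-4/3}),\qquad K_A\approx1.617.$$
Theorem 4 shows that carryover changes the second-order exponent from $4/3$ to $3/2$. Theorem 3 goes beyond the worst case, as it compares procedures at every array simultaneously.

### 5.2 Augmented estimators and efficiency

Adjustments of the form used here go back to Robins, Rotnitzky and Zhao (1994), who characterize regular asymptotically linear estimators. Godambe and Joshi (1965) and Spiess (2025) obtain bounds and representations for design-unbiased estimators. Hájek's (1970) convolution theorem requires regularity. Theorem 2 plays a similar role with no restriction on the estimator, because an exact twin takes the place of a family of local alternatives.

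Aronow, Green and Lee (2014) find the best variance bound for a given estimator, whereas we also let the estimator vary.

### 5.3 Time series experiments

Bojinov, Rambachan and Shephard (2021) extend the path-dependent effects to panels. For positive lags the errors $\hat\tau_t-\tau_t$ need not be martingale differences, an issue addressed by Dempsey and Huch (2025). Lemma 1 does not use that property. Lin and Ding (2025) study effects averaged over all treatment paths, for which our bounds are uninformative.

### 5.4 Noncanonical representations

If $B$ is a Brownian motion, then so is $B_t-\int_0^tB_s\,ds/s$, and its path up to time 1 is independent of $B_1$. This goes back to Lévy; see Jeulin and Yor (1990). Construction (1) is a coin-tossing version of it, embedded in an array of potential outcomes. Nonfundamental moving averages hide shocks in a related way (Lippi and Reichlin, 1994). The proof of Theorem 2 also uses the idea of comparing a normal variable plus one bounded increment with a normal variable, as in Zhai (2018).

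## 6 Multiple units

Suppose $n$ units are each observed for $T$ periods, and each unit's outcomes depend only on its own treatments. Assignments may depend on the past data of all units and may be dependent across units. Let $\bar\tau_i$ be the contemporaneous effect for unit $i$, and let $\delta_i$ be any function of all the data.

**Corollary 1.** Let $\ell$ divide $T$ and let $\gamma\ge0$. Suppose that $n^{-1}\sum_iE\delta_i^2\le4\gamma^2/T$ when the arrays are drawn independently from $\Lambda_0$. Then, when they are drawn independently from $\Lambda_\ell$,
$$\frac1n\sum_{i=1}^nE(\delta_i-\bar\tau_i)^2\ \ge\ \frac4T\Big\{1-4\ell^{-1/2}+\big(1-\gamma-2\ell^{-1/4}\big)_+^2\Big\}.$$

*Proof.* See Appendix A.1.

For ten normal means, the estimator of James and Stein (1961) cuts the risk at the origin to one fifth and never raises it. Here the same gain, $\gamma^2=1/5$, forces the maximum risk at least 30% above $4/T$ as $\ell\to\infty$. More generally, as $\ell\to\infty$, an estimator that is minimax to first order gains nothing to first order at $\Lambda_0$, however many units are pooled.

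## 7 Conclusion

With unrestricted carryover, a fixed window and bounded terms, the only first-order gains that can be certified in a given single-unit design come from choosing a better adjustment based on the past. Everything else is worth $O(T^{-3/2})$, and that order is attained.

Three questions remain open. We have not found the constant in the $T^{-3/2}$ term. We do not claim that the factor $L^3$ is optimal. Finally, the rule in Theorem 3 comes from a compactness argument, and we give no efficient way to compute it from $(\delta,\hat V)$.

## A Appendix

Throughout, $\|\cdot\|$ is the $L^2$ norm. Both lower bounds use one identity. If $M=Z+R$, $E(Z\mid H_T)=0$ and $\Delta$ is a function of $H_T$, then
$$E(\Delta+M)^2=(EM^2-ER^2)+E(\Delta+R)^2.\tag{3}$$

### A.1 Proof of Theorem 1 and Corollary 1

**The law of the data.** Fix a treatment path and consider one block. Put $X_t=\varepsilon_tY_t(w_{1:t})$. It equals $\zeta_t$ unless the outcome is reversed in (1).

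Given $Z_t=z\ne0$, exchangeability gives $\Pr(\zeta_t=\operatorname{sgn}z)=(t+|z|)/(2t)$. A reversal is possible only in that case, and then has probability $|z|/(t+|z|)$. Hence
$$\Pr(X_t=\operatorname{sgn}z\mid Z_t=z)=\tfrac12,\qquad \Pr(X_t\neq\zeta_t\mid Z_t=z)=\frac{|z|}{2t}.\tag{4}$$
Given $Z_t=0$, $X_t=\zeta_t$ is a fair sign. So $X_t$ is a fair sign independent of $Z_t$.

Suppose that $X_1,\dots,X_{t-1},Z_{t-1}$ are mutually independent. The pair $(X_t,Z_t)$ is a function of $(Z_{t-1},\zeta_t,\xi_t)$, so it is independent of $X_{1:t-1}$. Thus $X_1,\dots,X_t,Z_t$ are mutually independent.

Blocks are independent. So on every fixed path the outcomes are independent fair signs, and $\Lambda_\ell$ is a twin of $\Lambda_0$. The outcomes are also independent of $Z=\sum_{t=1}^T\zeta_t$.

Under any design the probability of a path depends only on the outcomes along it. Conditioning on $H_T$ therefore gives the same conditional law as on the fixed path, and $E(Z\mid H_T)=0$.

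**The error.** Under any design the pairs $(\zeta_t,\xi_t)$ keep their joint law, because $(y_t,\xi_t)$ is independent of $W_{1:t}$ and of all earlier draws.

Let $F_t\in\{0,1,2\}$ count the reversed entries among $Y_t(W_{1:t-1},0)$ and $Y_t(W_{1:t-1},1)$. It is a function of $(Z_{t-1},\xi_t)$, and
$$X_t-\frac{\tau_t}2=\varepsilon_t\,\frac{Y_t(W_{1:t-1},1)+Y_t(W_{1:t-1},0)}2=\zeta_t(1-F_t).$$
Hence
$$M:=\tfrac T2(\bar S-\bar\tau)=\sum_t\zeta_t(1-F_t),\qquad R:=M-Z=-\sum_t\zeta_tF_t,$$
and both are sums of martingale differences.

Within a block, (4) gives $EF_t=2\Pr(X_t\ne\zeta_t)=E|Z_t|/t\le t^{-1/2}$. Summing over all periods, $\sum_tEF_t\le2T/\sqrt\ell$. Therefore
$$EM^2-ER^2=T-2\sum_tEF_t\ge T(1-4\ell^{-1/2}),\qquad ER^2\le2\sum_tEF_t\le4T\ell^{-1/2}.$$
Apply (3) with $\Delta=\frac T2(\delta-\bar S)$. Since the priors are twins, $\|\Delta\|=D\sqrt T$. The inequality $\|\Delta+R\|\ge(\|\Delta\|-\|R\|)_+$ now proves Theorem 1.

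**Multiple units.** On any fixed panel of treatments the units are independent. The same argument thus gives $E(Z_i\mid\text{all data})=0$ and the same moment bounds for each unit.

Average (3) over $i$ and use the norm $(n^{-1}\sum_i\|\cdot\|^2)^{1/2}$. Under $\Lambda_0$ we have $E\bar S_i^2=4/T$, so the triangle inequality gives $D\ge1-\gamma$. This proves Corollary 1. ∎

### A.2 Proof of Theorem 2

We use two published facts.

- **Zero bias** (Goldstein and Reinert, 1997). Suppose $\zeta$ has mean zero and variance $\nu>0$. Then there is a variable $\zeta^\circ$, supported in the convex hull of the support of $\zeta$, with $E\zeta g(\zeta)=\nu Eg'(\zeta^\circ)$ for all smooth test functions $g$.
- **Stein kernels** (Ledoux, Nourdin and Peccati, 2015, Proposition 3.1, rescaled). Suppose $X$ is centered and has a density, and $EXg(X)=E\,k(X)g'(X)$ for all smooth test functions $g$. Then the quadratic Wasserstein distance from $X$ to $N(0,\sigma^2)$ is at most $\|k(X)-\sigma^2\|/\sigma$.

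**Lemma 2.** Let $\omega$ have law $\mu$ on a finite set. Let $\zeta(\omega)$ have mean zero and variance $\nu$, and take values in an interval of length $b$. Let $Z\sim N(0,s^2)$ be independent of $\omega$, with $s\ge b$. Using extra randomization, one can construct $(\omega^+,Z^+)$ and an event $A$, with $\omega^+=\omega$ off $A$, such that:

(a) $\omega^+\sim\mu$ and $Z^+\sim N(0,s^2+\nu)$ are independent;

(b) $E\{\Pr(A\mid\omega,Z)^2\}\le\nu/s^2$;

(c) $E\{Z^+-Z-\zeta(\omega)\}^2\le2b^2(\nu/s^2)^2$.

*Proof.* If $\nu=0$, change nothing. Otherwise let $X=Z+\zeta(\omega)$, with density $f$, and let $\phi_s$ be the $N(0,s^2)$ density. Then
$$\kappa(\omega,x)=\phi_s(x-\zeta(\omega))/f(x)$$
is the density of the law of $(\omega,X)$ with respect to the product of its marginals.

Let $A$ occur with conditional probability $(1-1/\kappa(\omega,X))_+$. On $A$, draw $\omega^+$ with probabilities proportional to $\mu(\cdot)\{1-\kappa(\cdot,X)\}_+$. Since $\sum\mu\,(\kappa-1)_+=\sum\mu\,(1-\kappa)_+$, the law of $\omega^+$ given $X$ is
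$$\mu\min(\kappa,1)+\mu\,(1-\kappa)_+=\mu .$$
So $\omega^+$ is independent of $X$. Let $Z^+$ be the increasing function of $X$ that has law $N(0,s^2+\nu)$. This proves (a).

Write $E_\otimes$ for expectation under the product law. As $1-1/\kappa\le\log\kappa$, the left side of (b) is
$$E_\otimes\,\kappa(1-1/\kappa)_+^2\le E_\otimes(\kappa-1)\log\kappa=\frac{E_\otimes(X-\zeta)^2-E(X-\zeta)^2}{2s^2}=\frac{\nu}{s^2}.$$
In the first equality the terms in $\log f(X)$ cancel.

For (c), take $\zeta^\circ$ independent of $(\omega,Z)$, and let $f^\circ$ be the density of $Z+\zeta^\circ$. Then
$$EXg(X)=s^2Eg'(X)+\nu Eg'(Z+\zeta^\circ),$$
so we may take $k=s^2+\nu f^\circ/f$. By joint convexity of $(u,v)\mapsto u^2/v$,
$$\|k(X)-s^2-\nu\|^2=\nu^2\Big(\int\frac{(f^{\circ})^2}{f}-1\Big)\le\nu^2\big(Ee^{(\zeta^\circ-\zeta)^2/s^2}-1\big)\le\frac{2\nu^2b^2}{s^2}.$$
On the line the increasing map attains the Wasserstein distance. The second fact, with $\sigma^2=s^2+\nu\ge s^2$, now gives (c). ∎

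**Step 1: construction.** Put $K=L\beta$ and $b=4K$. For a history $h$, let $\Lambda_h$ be $\Lambda$ conditioned on the array agreeing with $h$. By Assumption 1 this is the posterior given $h$.

We attach a state $(\omega,Z)$ to each node of the treatment tree, where $\omega$ is a whole array. At the root, draw $\omega_0\sim\Lambda$ and $Z_0\sim N(0,s_0^2)$ independently, with $s_0=b$.

Consider a node $w_{1:t-1}$ with state $(\omega_{t-1},Z_{t-1})$. Let $h$ be the history formed by the outcomes already assigned along it. For each child $w_t$, apply Lemma 2 with fresh randomization and
$$\mu=\Lambda_h,\qquad s=s_{t-1},\qquad \zeta(\omega)=\{w_t-\pi_t(h)\}\{J_t(\omega)-c_t(h)\}.$$
This $\zeta$ has mean zero by the definition of $c^\Lambda$, and its values lie in an interval of length $b$. Call its variance $\nu_t$ and put $s_t^2=s_{t-1}^2+\nu_t$.

Give the child the state $(\omega_t,Z_t)=(\omega^+,Z^+)$, and let $Y^*_t(w_{1:t})$ be the entry of $\omega_t$ at $w_{1:t}$. Let $\Lambda^*$ be the law of $Y^*$. Its entries come from a finite subset of $\mathcal Y$, so it is a prior.

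By induction, two statements hold on every fixed path.

- The history $h_t$ has the same law as under $\Lambda$.
- Given $h_t$, the variables $\omega_t\sim\Lambda_{h_t}$ and $Z_t\sim N(0,s_t^2)$ are independent.

Indeed, the statements at time $t-1$ are the hypotheses of Lemma 2. By part (a), given $h_{t-1}$, the variables $\omega_t\sim\Lambda_{h_{t-1}}$ and $Z_t\sim N(0,s_t^2)$ are independent. The new outcome is an entry of $\omega_t$, so it has the right conditional law, and conditioning on it gives the second statement. Thus $\Lambda^*$ is a twin of $\Lambda$.

**Step 2: decomposition.** Run the experiment on $Y^*$, and read all variables along the realized path. The probability of a path depends only on its history, so the conditional laws in Step 1 still hold. In particular, $Z_T$ is $N(0,s_T^2)$ given $H_T$.

Write $A_t$ for the event $A$ at step $t$, and define
$$\zeta_t=(W_t-\pi_t)\{J_t(\omega_{t-1})-c_t\},\qquad N_t=(W_t-\pi_t)\{J_t(Y^*)-J_t(\omega_{t-1})\},$$
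$$C_t=Z_t-Z_{t-1}-\zeta_t,\qquad N=\sum_tN_t,\qquad \Gamma=Z_0+\sum_tC_t .$$
By Lemma 1,
$$M:=T(\hat\tau_c-\bar\tau)=\sum_t\zeta_t+N=Z_T+R,\qquad R=N-\Gamma .$$

Let $\mathcal G_t$ be generated by $W_{1:t}$ and everything drawn on the tree. Both $\zeta_t$ and $N_t$ are $\mathcal G_t$-martingale differences. The triple $(H_{t-1},W_t,\omega_{t-1})$ has the law that $(H_{t-1},W_t,Y)$ has under $\Lambda$. Hence
$$\sum_tE\zeta_t^2=V:=T^2E_\Lambda(\hat\tau_c-\bar\tau)^2,$$
and
$$EM^2-ER^2=V+2\sum_tE\zeta_tN_t+2E\Gamma N-E\Gamma^2.\tag{5}$$

**Step 3: the term $\Gamma$.** Put $\alpha_t=\nu_t/s_{t-1}^2$, a function of $(H_{t-1},W_t)$. Since $\nu_t\le b^2/4$, we have $s_t^2\le\frac54s_{t-1}^2$ and $s_T^2\le b^2(1+T/4)$. So on every path
$$\sum_t\alpha_t\le\tfrac54\log\frac{s_T^2}{s_0^2}\le2l_T,\qquad \sum_t\frac{\nu_t}{s_{t-1}}\le3(s_T-s_0)\le6K\sqrt T.\tag{6}$$
By Cauchy–Schwarz, $(\sum_tC_t)^2\le2l_T\sum_tC_t^2/\alpha_t$, where terms with $\alpha_t=0$ have $C_t=0$ and are omitted. Lemma 2(c) gives $E(C_t^2\mid H_{t-1},W_t)\le2b^2\alpha_t^2$. Hence $E(\sum_tC_t)^2\le8b^2l_T^2$, and
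$$\|\Gamma\|\le16Kl_T.\tag{7}$$

**Step 4: the term $N$.** Let $B_t=A_t\cup\dots\cup A_{t+L-1}$. The arrays $Y^*$ and $\omega_{t-1}$ both agree with $H_{t-1}$. Starting from $W_t=w$, continue the experiment on each of them, using common random numbers for the treatments. Unless $B_t$ occurs in the run on $Y^*$, the two histories coincide through time $t+L-1$. Therefore
$$|Q_t(w;Y^*)-Q_t(w;\omega_{t-1})|\le2K\Pr(B_t\mid\mathcal G_{t-1},W_t=w).$$
For both values of $w$ we have $\pi_t(1-\pi_t)=|w-\pi_t|\Pr(W_t=w\mid\mathcal G_{t-1})$. Summing over $w$,
$$\pi_t(1-\pi_t)\,|J_t(Y^*)-J_t(\omega_{t-1})|\le2K\,E\big(|W_t-\pi_t|\,1_{B_t}\mid\mathcal G_{t-1}\big).$$
Multiply this by $|J_t(\omega_{t-1})-c_t|$, or by $|J_t(Y^*)-J_t(\omega_{t-1})|\le4K$, and take expectations. This yields
$$|E\zeta_tN_t|\le2K\,E\big(|\zeta_t|1_{B_t}\big),\qquad EN_t^2\le8K^2\Pr(B_t).\tag{8}$$

Let $P_k$ be the conditional probability of $A_k$ given $H_{k-1}$, $W_k$ and the states along the path before time $k$. By Lemma 2(b), $E(P_k^2\mid H_{k-1},W_k)\le\alpha_k$. For $t\le k$, the variable $\zeta_t$ is determined by those conditioning variables, and $s_{t-1}\le s_{k-1}$. Hence
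$$E\big(|\zeta_t|1_{A_k}\big)=E\big(|\zeta_t|P_k\big)\le\tfrac12E\Big(\frac{\zeta_t^2}{s_{t-1}}+s_{k-1}P_k^2\Big)\le\tfrac12E\Big(\frac{\nu_t}{s_{t-1}}+\frac{\nu_k}{s_{k-1}}\Big).$$
Also, by (6) and Cauchy–Schwarz,
$$\sum_k\Pr(A_k)\le\sum_k(E\alpha_k)^{1/2}\le(2Tl_T)^{1/2}.$$
Sum over $t\le k\le t+L-1$ and use (6) and (8). We obtain
$$\sum_t|E\zeta_tN_t|\le12LK^2\sqrt T,\qquad EN^2\le8LK^2\sqrt{2Tl_T}.\tag{9}$$

**Step 5: conclusion.** Both $l_T^2$ and $T^{1/4}l_T^{5/4}$ are at most an absolute constant times $\sqrt T$. So (5), (7), (9) and $|E\Gamma N|\le\|\Gamma\|\,\|N\|$ give, for an absolute constant $C$,
$$EM^2-ER^2\ge V-CLK^2\sqrt T,\qquad ER^2\le CLK^2\sqrt{Tl_T}.$$
As $CLK^2\sqrt T=T^2\rho_T$, the second inequality proves (i), with $Z=Z_T$.

For (ii), apply (3) with $\Delta=T(\delta-\hat\tau_c)$. For $\lambda\in[0,1/2]$,
$$(\Delta+R)^2\ \ge\ \lambda\Delta^2-\frac{\lambda}{1-\lambda}R^2\ \ge\ \lambda\Delta^2-2\lambda R^2 .$$
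Finally, $E\Delta^2$ is the same under $\Lambda$ and $\Lambda^*$, because they are twins. ∎

### A.3 Proof of the upper bounds in Theorem 4

**The estimator.** Use the fair coin, and split time into $T/\ell$ blocks of length $\ell$. Let $S_j$ be the sum of $\varepsilon_tY_t^{\rm obs}$ over block $j$, and let $\psi(x)=\max\{-1,\min(x,1)\}$. Define
$$g_j=\psi(S_j/\sqrt\ell),\qquad G=\frac1{28}\sum_jg_j,$$
$$\delta=\bar S-\frac{2G}T,\qquad \hat V=\frac4{T^2}\Big(T-\frac{2T}{63\sqrt\ell}+G^2\Big).$$

**Notation.** Fix an array with memory $\ell$. Put $m_t=\{Y_t(W_{1:t-1},1)+Y_t(W_{1:t-1},0)\}/2$. Then $\varepsilon_tY_t^{\rm obs}=\tau_t/2+\varepsilon_tm_t$ and $|\tau_t|/2\le1-|m_t|$.

With sums over block $j$ and $\operatorname{sgn}0=1$, define
$$M_j=\sum\varepsilon_tm_t,\qquad u_j=\ell^{-1/2}\sum\varepsilon_t\operatorname{sgn}m_t,\qquad d_j=\sum(1-|m_t|).$$
Set these to zero for $j=0$, and let $M=\sum_jM_j$. Then $\frac T2(\delta-\bar\tau)=M-G$, and
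$$|M_j-\sqrt\ell\,u_j|\le d_j,\qquad |S_j-\sqrt\ell\,u_j|\le2d_j,\qquad EM^2\le T-\sum_jEd_j.\tag{10}$$

**The cross term.** For $i>j$, $EM_ig_j=0$ by the martingale property. For $i<j-1$, the memory restriction makes $M_i$ and $g_j$ functions of disjoint sets of coins, so again $EM_ig_j=0$. Hence $EMg_j=E(M_{j-1}+M_j)g_j$.

Put $U_j=u_{j-1}+u_j$. By (10), $|g_j-\psi(u_j)|\le\min(2,\,2d_j/\sqrt\ell)$. Splitting according to whether $|U_j|\le6$,
$$(M_{j-1}+M_j)g_j\ \ge\ \sqrt\ell\,U_j\psi(u_j)-2\sqrt\ell\,|U_j|1_{\{|U_j|>6\}}-13d_j-d_{j-1}.$$

The variables $\varepsilon_t\operatorname{sgn}m_t$ are independent fair signs, because $m_t$ depends only on earlier coins. So the $u_j$ are independent and centered, with $Eu_j^2=1$, $Eu_j^4\le3$ and $EU_j^4\le12$ for $j\geq1$. The inequality $x\psi(x)\ge x^2-\frac4{27}x^4$ gives $EU_j\psi(u_j)\ge5/9$. Also $E|U_j|1_{\{|U_j|>6\}}\le12/6^3=1/18$. Summing over $j$,
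$$2EMG\ \ge\ \frac1{14}\Big(\frac{4T}{9\sqrt\ell}-14\sum_jEd_j\Big)=\frac{2T}{63\sqrt\ell}-\sum_jEd_j .$$

**Conclusion.** Combining this with (10),
$$E(M-G)^2\le T-\frac{2T}{63\sqrt\ell}+EG^2.$$
So $\hat V$ is conservative for $\delta$ on arrays with memory $\ell$.

Under $\Lambda_0$ the $g_j$ are independent and centered, so $EG^2\le T/(784\ell)$. As $2/63-1/784>1/33$, this proves the bound on $v(T,\ell)$.

When $\ell=T$ there is one block, and $G^2\le1/784$ for every array and path. This proves the bound on the minimax risk. ∎
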